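# Normal Bandits of Known and Unknown Variances

Claude

*Autonomous unpublished manuscript*

### An Optimal Conversion, Finite Horizon Bounds for Arbitrary Policies, and the Price of Not Knowing the Variance

**Abstract.** Suppose that $N$ normal populations with unknown means and unknown variances are to be sampled sequentially. Good policies for such problems have been obtained one at a time, by altering a policy designed for known variances and analyzing it afresh. We show that a single device converts all known variance policies. It reads observations of unknown variance and writes, online, observations with the same mean and a known variance. Its entire output is within total variation $\delta$ of the exact law. To deliver the information of $m$ observations it reads, to first order,
$$\frac{2L}{\ln(1+2L/m)}\le m+L$$
observations, where $L=\ln(1/\delta)$. No device can read fewer, at any value of the parameters. The same holds for vectors with an unknown covariance matrix. Consequently, under any minimax or Bayes criterion and any structure on the means, not knowing the variances costs at most $\ln n$ extra samples per population over horizon $n$, up to a factor $1+o(1)$ in the regret. The conversion carries the Lai–Robbins constant exactly onto the Burnetas–Katehakis constant.

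## 1. Introduction and Summary

A controller samples from $N\ge2$ populations. Population $i$ yields i.i.d. normal observations $X^i_1,X^i_2,\dots$ with mean $\mu_i$ and variance $\sigma_i^2$. Let $\Delta_i=\max_j\mu_j-\mu_i$, and let $T^i_\pi(n)$ be the number of the first $n$ samples that a policy $\pi$ takes from population $i$. The regret of $\pi$ is
$$R_\pi(n)=\sum_{i=1}^N\Delta_i\,\mathbb E\,T^i_\pi(n).\tag{1}$$

Among policies whose regret always grows more slowly than every power of $n$, the least possible expected number of samples from an inferior population is asymptotically
$$\frac{2\sigma_i^2}{\Delta_i^2}\ln n\qquad\text{or}\qquad\frac{2\ln n}{\ln(1+\Delta_i^2/\sigma_i^2)},\tag{2}$$
according as the variances are known (Lai and Robbins, 1985) or unknown (Burnetas and Katehakis, 1996). Both values are attained by index policies. Below, $k$ is the current number of samples from population $i$, and $\bar X^i_k$ and $\hat\sigma_i^2(k)$ are their mean and variance.

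> **Policy $\pi_{\rm KR}$** (Katehakis and Robbins, 1995). After one sample from each population, choose at time $n$ a population maximizing $\bar X^i_k+\sigma_i\sqrt{2\ln n/k}$.

> **Policy $\pi_{\rm CHK}$** (Cowan, Honda and Katehakis, 2015). After three samples from each population, choose at time $n$ a population maximizing $\bar X^i_k+\hat\sigma_i(k)\sqrt{n^{2/(k-2)}-1}$.

The passage from the first policy to the second is delicate. Burnetas and Katehakis had proposed the exponent $2/k$, and Cowan, Honda and Katehakis showed that the condition needed to analyze it is false. Thompson sampling survives the same passage only for certain priors (Honda and Takemura, 2014). Further policies and objectives have each needed an analysis of their own (Chan, 2020; Baudry, Suzuki and Honda, 2023; Jourdan, Degenne and Kaufmann, 2023).

Behind these works lies a general question. *Can everything that is possible with known variances be done with unknown variances, and at what cost?*

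We answer it by converting the observations and leaving the policy unchanged. A **converter** is a randomized rule that reads $X_1,X_2,\dots$ from one population and irrevocably writes a continuous path $(Y(t))_{t\ge0}$. Its **cost** $\tau(t)$ is the number of observations it has read when the path has been written on $[0,t]$. Its **error** is
$$\sup_{\mu,\sigma}\ \sup_A\ \big|\mathbb P_{\mu,\sigma}(Y\in A)-W_\mu(A)\big|,$$
where $W_\mu$ is the law of Brownian motion with drift $\mu$ and unit variance. The increments of such a path supply normal observations of any chosen variance.

With $\sigma$ known, writing the path up to time $t$ takes $m=\sigma^2t$ observations. Our main result is that with $\sigma$ unknown and error $e^{-L}$, the optimal cost is, to first order,
$$\psi_L(m)=\frac{2L}{\ln(1+2L/m)},\qquad\psi_L(0)=0.\tag{3}$$
This is the logarithmic mean of $m$ and $m+2L$, so it never exceeds $m+L$. One converter attains it at all times and for all parameters.

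**Remark 1.**

1) With $L=\ln n$, the function $\psi_L$ maps the first quantity in (2) exactly to the second.

2) The widths $\sqrt{2\ln n/m}$ and $\sqrt{n^{2/k}-1}$ are equal exactly when $k=\psi_{\ln n}(m)$. Cowan, Honda and Katehakis noted that these expressions agree to first order. Their observation is the starting point of this paper.

3) Hodges and Lehmann (1970) showed that the level $\alpha$ Student test needs asymptotically $u_\alpha^2/2$ more observations than the known variance test, where $u_\alpha$ is the normal quantile. For small $\alpha$ this is about $\ln(1/\alpha)$. The bound $m+L$ is a counterpart that covers all sequential procedures.

The closest earlier idea is the two-stage sampling of Stein (1945), which Dudewicz and Bishop (1979) developed into a general method for removing unknown variances. It produces Student variables at a precision fixed in advance. Paulson (1964) gave a sequential version for a particular selection procedure. Our notion of error is that of Le Cam (1964). For samples of fixed size, normal experiments with unknown variance were compared by Hansen and Torgersen (1974), Swensen (1980) and Carter (2007), and explicit reductions between location models were given by Lou, Bresler and Pananjady (2024). For general bandit models, Graves and Lai (1997) and Ramdas (2026) study the attainability of the logarithmic constant at each fixed instance. To our knowledge, no earlier result transfers arbitrary policies to unknown variances or identifies the cost (3).

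The paper is arranged as follows. In Section 2, Theorem 2 gives the converter and Theorem 3 shows that it is optimal. Theorems 4–6 apply it to arbitrary policies, to arbitrary regret criteria, and to an unknown horizon. Section 3 compares the resulting policies with $\pi_{\rm CHK}$.

## 2. The Conversion Theorem and Finite Time Bounds

From now on observations are $N(\mu,\Sigma)$ vectors in $\mathbb R^d$, with $\Sigma$ unknown and positive definite, and $W_\mu$ has identity covariance. The losses $\Delta_i$ in (1) may be any nonnegative measurable functions of the means.

We write $\bar X_k$ and $\hat\Sigma_k$ for the sample mean and covariance, with divisor $k$, and $\|\cdot\|$ for the operator norm. Thus $\|\Sigma\|=\sigma^2$ when $d=1$. Positive constants $C,c$ depend only on $d$ and may change from line to line.

We have $\psi_L(m)=\int_0^1m^{1-u}(m+2L)^u\,du$. Hence $\psi_L$ is increasing and concave, $m\le\psi_L(m)\le m+L$, and its slope is at least $1$. Concavity of the logarithm gives
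$$\psi_L(m)\cdot\tfrac12\ln(1+x^2)\ \ge\ \min\{L,\ mx^2/2\}.\tag{4}$$

The function $\psi_L$ enters the construction through the following Student tail bound, a relative of the one used by Cowan, Honda and Katehakis. It is proved in the Appendix.

**Proposition 1.** *If $m>0$, $k\ge\psi_L(m)+1$ and $0\le z\le\sqrt{2L}$, then*
$$\mathbb P\big(m|\bar X_k-\mu|^2\ge z^2\|\hat\Sigma_k\|\big)\le e\,(3k)^d\,e^{-z^2/2}.$$

**Theorem 2.** *Let $\beta=1/(d+23)$. There is a constant $C_0=C_0(d)$ such that, with*
$$\Psi_L(m)=\psi_L\big(m+C_0(m+L)^{1-\beta}\big),$$
*the following holds. For every $L\ge1$ there is a converter of error at most $e^{-L}$ that satisfies, for all $(\mu,\Sigma)$,*
$$\tau(t)\le\Psi_L(\|\Sigma\|t)+D\quad\text{for all }t\ge0,\tag{5}$$
*where $D\ge0$ is a random variable with $\mathbb ED\le C_0$.*

The function $\Psi_L$ is increasing and concave, and $m\le\Psi_L(m)\le(1+C_0L^{-\beta})(m+L)$. We postpone the proof of Theorem 2 until its converse and its consequences have been given.

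**Theorem 3.** *Let $L\ge3$. Every converter of error at most $e^{-L}$ satisfies, for all $(\mu,\Sigma)$ and $t>0$,*
$$\mathbb E\,\tau(t)\ge\Big(1-4\sqrt{\ln L/L}\Big)\,\psi_L(\|\Sigma\|t).$$

The ratio of the upper and lower bounds therefore tends to $1$ as $L\to\infty$, uniformly over $\|\Sigma\|t\ge L^{1-\beta/2}$. Below that range both bounds are $o(L)$. Letting $L\to\infty$ in Theorem 3 also shows that a converter of error zero has infinite expected cost.

**Proof of Theorem 3.** Let $u$ be a unit eigenvector of $\Sigma$ with eigenvalue $\|\Sigma\|$, and put $x=\sqrt{2L/t}\,u$. Let $\mathbb P'$ correspond to the parameters $(\mu+x,\Sigma+xx^\top)$. The Kullback–Leibler divergence from $\mathbb P$ to $\mathbb P'$ is $L/\psi_L(\|\Sigma\|t)$ per observation.

For $A=\{u^\top(Y(t)-\mu t)\le\sqrt{2t\ln L}\}$, the normal tail bound and the error bound give
$$\mathbb P(A)\ge1-2/L,\qquad\mathbb P'(A)\le2e^{-L+2\sqrt{L\ln L}}.$$
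The event $A$ is determined at the stopping time $\tau(t)$. By Wald's identity and data processing (Kaufmann, Cappé and Garivier, 2016, Lemma 1),
$$\frac{L\,\mathbb E\tau(t)}{\psi_L(\|\Sigma\|t)}\ge\mathbb P(A)\ln\frac1{\mathbb P'(A)}-\ln2\ge L-4\sqrt{L\ln L}.\qquad\blacksquare$$

A **known variance procedure** of horizon $n\ge2$ is a measurable family $\pi=\{\pi_S\}$, indexed by the covariances $S=(S_1,\dots,S_N)$ announced to it. Each $\pi_S$ takes at most $n$ samples, $T^i_\pi$ of them from population $i$, and may then make a decision. Nothing else is assumed about it.

> **Policy $\tilde\pi$ (the conversion of $\pi$).** Fix $L\ge\ln(nN)$.
>
> i) Take $\nu\ge0$ pilot observations from each population, and compute positive definite matrices $S$ from them by any rule.
>
> ii) Multiply the later observations from population $i$ by $S_i^{-1/2}$, and feed them to a copy of the converter of Theorem 2, with output $Y_i$.
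>
> iii) Run $\pi_S$. Answer its $l$-th request for population $i$ with $S_i^{1/2}(Y_i(l)-Y_i(l-1))$. If fewer than $l$ observations have been drawn from $i$ after the pilot, draw up to $l$ and store the surplus for the converter.

In the **ideal experiment**, $S$ is drawn in the same way and $\pi_S$ is run on independent $N(\mu_i,S_i)$ observations. The announced covariances are then exactly right. Write $\bar{\mathbb E}$ for expectation in this experiment, and put
$$w_i=\max\big\{1,\|S_i^{-1/2}\Sigma_iS_i^{-1/2}\|\big\},\qquad V_i=w_i(T^i_\pi+1).$$

**Theorem 4.** *For all parameters, the complete record of $\pi_S$ under $\tilde\pi$ is within total variation $Ne^{-L}$ of its record in the ideal experiment. The number $\tilde T^i$ of observations that $\tilde\pi$ draws from population $i$ satisfies*
$$\mathbb E\,\tilde T^i\le\Psi_L(\bar{\mathbb E}V_i)+\nu+C_0.$$

**Proof of Theorem 4.** Condition on the pilot. The $N$ converters are independent, and their errors add up to at most $Ne^{-L}$. This proves the first claim. By (5),
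$$\tilde T^i\le\nu+\Psi_L(w_iT^i_\pi)+D_i,\qquad\mathbb ED_i\le C_0.\tag{6}$$
The conditional mean of $T^i_\pi$ exceeds its ideal value by at most $nNe^{-L}\le1$. Jensen's inequality completes the proof. $\blacksquare$

One choice of $S$ is a fixed guess, with $\nu=0$. If the guess is right, then $w_i=1$. If it is wrong, the error probabilities of $\pi_S$ still hold, up to $Ne^{-L}$.

The **standard pilot** uses no guess. It takes $L=\ln(nN)$ and $\nu=\lceil\sqrt L\rceil+d+8$, and lets $S_i$ be the sample covariance. Then $A_i=\Sigma_i^{-1/2}S_i\Sigma_i^{-1/2}$ has a law free of the parameters and tends to $I$ in probability. The diagonal entries of $\nu A_i$ and of $(\nu A_i)^{-1}$ are distributed as $\chi^2_{\nu-1}$ and $1/\chi^2_{\nu-d}$. Hence $\|A_i\|$ and $\|A_i^{-1}\|$ have bounded fourth moments.

If $\pi$ is a bandit policy, taking exactly $n$ samples, then $\tilde\pi$ takes at least $n$, and we stop it at $n$. For either choice of $S$, and for all $n$, $N$ and parameters, Theorem 4 gives
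$$R_{\tilde\pi}(n)\le(1+CL^{-\beta})\sum_{i=1}^N\Delta_i\big(\bar{\mathbb E}V_i+L\big).\tag{7}$$

We next compare with the best policy that knows the true covariances. A **criterion** is a functional $\Phi(f)=\sup_{q\in\mathcal Q}\int f\,dq$, where $\mathcal Q$ is any family of measures on the means. Examples are the maximum regret over any set of means, with any weights, and the Bayes regret under any prior. Put
$$\mathcal R_n(\underline\Sigma)=\inf_\pi\Phi\big(R_\pi(n;\,\cdot\,,\underline\Sigma)\big),$$
where the policy may depend on $\underline\Sigma=(\Sigma_1,\dots,\Sigma_N)$.

**Theorem 5.** *There is a sequence $\epsilon_n\to0$, depending only on $N$ and $d$, with the following property. For every $n\ge2$ and every criterion $\Phi$, a single policy $\tilde\pi$ satisfies*
$$\Phi\big(R_{\tilde\pi}(n;\,\cdot\,,\underline\Sigma)\big)\le(1+\epsilon_n)\Big(\mathcal R_n(\underline\Sigma)+\Phi\big(\textstyle\sum_i\Delta_i\big)\ln n\Big)\quad\text{for all }\underline\Sigma.$$

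**Proof of Theorem 5.** Put $\bar\Delta=\Phi(\sum_i\Delta_i)$. The claim is trivial unless $0<\bar\Delta<\infty$. Use the standard pilot, but round each sample covariance $\hat\Sigma$ to a rational matrix between $\hat\Sigma$ and $(1+1/\nu)\hat\Sigma$. For each of the countably many values of $S$, choose $\pi_S$ with criterion value at most $\mathcal R_n(S)+\bar\Delta$ under covariances $S$.

Let $w\ge1$ be the least number with $S_i\preceq w\Sigma_i$ and $\Sigma_i\preceq wS_i$ for all $i$. We claim that
$$\mathcal R_n(S)\le w\,\mathcal R_n(\underline\Sigma)+\bar\Delta.$$
Indeed, suppose the covariances are known to be $S$. Interpolate the partial sums by Brownian bridges, average over successive intervals of length $w$, and add independent $N(0,\Sigma_i-S_i/w)$ noise. This produces $l$ exact $N(\mu_i,\Sigma_i)$ samples from $\lceil wl\rceil$ observations, so any policy for $\underline\Sigma$ can be run at that cost.

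The law of $S$ does not depend on the means, and $\Phi$ is monotone, homogeneous and countably subadditive. Therefore
$$\Phi\Big(\sum_i\Delta_i\bar{\mathbb E}V_i\Big)\le\mathbb E\big[w(\mathcal R_n(S)+2\bar\Delta)\big]\le\mathbb E[w^2]\big(\mathcal R_n(\underline\Sigma)+3\bar\Delta\big).$$
The moment bounds above give $\mathbb Ew^2\to1$, uniformly in $\underline\Sigma$. Now apply $\Phi$ to (7). $\blacksquare$

Knowledge of the horizon can be removed when the sample counts are mildly concentrated.

**Theorem 6.** *For each $n$, let $\pi^{(n)}$ be a known variance bandit policy of horizon $n$, and define $V_i^{(n)}$ using the standard pilot. There is one policy $\hat\pi$, using neither the horizon nor the covariances, with the following property. At any parameters, and for any $i$ and $a>0$ such that*
$$\bar{\mathbb E}\big(V_i^{(n)}-a\ln n\big)^+=o\big(\ln n/(\ln\ln n)^2\big),$$
*we have*
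$$\limsup_{n\to\infty}\frac{\mathbb E\,T^i_{\hat\pi}(n)}{\ln n}\le\frac2{\ln(1+2/a)}\le a+1.$$

**Proof of Theorem 6.** Let $n_r=\lceil\exp(e^{\sqrt r})\rceil$ and $\ell_r=\ln n_r$ for $r\ge1$, and let $n_0=0$. During the periods $n_{r-1}<n\le n_r$, run the conversion of $\pi^{(n_r)}$ from its beginning. Answer its $k$-th draw from population $i$ with $X^i_k$, spending a period only if this observation is not already stored. The run makes at least $n_r$ draws, so it does not end before period $n_r$.

Let $\tilde T_r$ be the number of draws from $i$ in the complete $r$-th run, and put $x_r=\Psi_{\ln(n_rN)}(a\ell_r)$. Then $x_r$ is increasing and $x_r\sim\psi_1(a)\ell_r$. By (6) and concavity,
$$(\tilde T_r-x_r)^+\le\nu+D_i+\frac{x_r}{a\ell_r}\,(w_iT^i_\pi-a\ell_r)^+.$$
Passing to the ideal experiment changes the mean of the last positive part by at most $\mathbb Ew_i\le C$. Since $(\ln\ln n_r)^2\sim r$, it follows that $\mathbb E(\tilde T_r-x_r)^+=o(\ell_r/r)$.

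For $n_{r-1}<n\le n_r$ we have
$$T^i_{\hat\pi}(n)\le\max_{s\le r}\tilde T_s\le x_r+\sum_{s\le r}(\tilde T_s-x_s)^+.$$
The sum has mean $o(\ell_r)$, because $\ell_s/s$ is eventually increasing and unbounded. Finally, $\ell_r/\ell_{r-1}\to1$. $\blacksquare$

We now turn to the construction. Given an accurate upper bound on the variance, one can add noise to block means so that their variance becomes exactly known. But verifying such a bound with confidence $1-e^{-L}$ takes far more than $L$ observations.

The converter therefore releases its output before verification, after only a cheap audit. If the variance has been underestimated, the output may fall far from $\mu$. Proposition 1 shows that this happens much less often than it would for a true Brownian motion. These outputs can thus be counted as part of the target law, and a rarely used correction removes the excess.

**Proof of Theorem 2.** We assume throughout that $L\ge L_0(d)$ is large. For smaller $L$, use the converter for $L_0$ and enlarge $C_0$. Put
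$$\eta=L^{-1/(d+19)},\quad\kappa=1+6\eta,\quad b=\lceil\eta L\rceil,\quad h=b/\kappa,\quad J=\lceil\eta^{-5}\rceil,\quad M=Jb,\quad K=\lceil\eta^{-3}L\rceil,\tag{8}$$
and $\gamma=e^{-L^{4/5}}$. Then $\eta\asymp M^{-\beta}$, $K+L\le C\eta M$, $M\le CL^{6/5}$ and $J\le2L^{1/4}$. Different tasks below are always given separate, hence independent, observations.

Call $\hat\Sigma_k$ *accurate* if $\big|\|\hat\Sigma_k\|/\|\Sigma\|-1\big|\le\eta/2$. The standard concentration bound for Gaussian sample covariances (Vershynin, 2018, Section 4.6) gives
$$\mathbb P(\hat\Sigma_k\text{ is not accurate})\le Ce^{-c\eta^2k}\le\begin{cases}\gamma,&k\ge b,\\e^{-3L},&k\ge K.\end{cases}\tag{9}$$

Proposition 8 in the Appendix provides a matrix function $\Gamma$ with $\eta I\preceq\Gamma(\Sigma)\preceq3I$, and with $\Gamma(\Sigma)=\kappa I-\Sigma$ whenever $\|\Sigma\|\le1+4\eta$. It also shows how to draw i.i.d. vectors $\xi_1,\dots,\xi_J\sim N(0,\Gamma(\Sigma))$ exactly, without knowing $\Sigma$. The number $Z$ of observations spent on them satisfies $\mathbb E(Z-b)^+\le C\eta$.

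Cut a *main stream* of observations into blocks of length $b$, with means $\bar X^{(j)}$, and put
$$G_j=\bar X^{(j)}+\xi_j/\sqrt b.\tag{10}$$
If $\|\Sigma\|\le1+4\eta$, then $(G_1,\dots,G_J)$ has exactly the law $\mathsf W$ of $J$ independent $N(\mu,I/h)$ vectors.

To *work at scale $v$* means to divide the observations by $\sqrt v$, and to use each resulting vector, multiplied by $h/\sqrt v$, as the increment of $Y$ over an interval of length $h/v$. The intervals are filled in with independent Brownian bridges. Vectors with the exact law then give an exact piece of $W_\mu$.

*Step 1: a cautious converter.* This converter works in rounds $r=0,1,\dots$. In round $r$, the quantities (8) are computed from $2^rL$ and carry the subscript $r$. The round sets $v=\|\hat\Sigma_{K_r}\|$ and writes $J_r$ vectors (10) at scale $v$. Call the round good if its estimate is accurate.

Given the estimates, the output has law $W_\mu$ if all rounds are good. By (9), the error is at most $e^{-2L}$. Almost surely all but finitely many rounds are good, so the whole path is written.

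Write $m=\|\Sigma\|t$. In a good round, each block advances $m$ by at least $(1-7\eta_r)b_r$. At any moment of the round, the number of observations it has read therefore exceeds its advance in $m$ by at most
$$K_r+b_r+Z_r+7\eta_rM_r\le CM_r^{1-\beta}+(Z_r-b_r)^+.$$
In a bad round the excess is at most $M_r$ larger.

The $M_r$ grow geometrically. If $t$ falls in round $r\ge1$, then either round $r-1$ was bad or $M_r\le Cm$. Summing over the rounds gives
$$\tau(t)\le m+C(m+M)^{1-\beta}+D_0,\tag{11}$$
where $D_0=\sum_r\big[(Z_r-b_r)^++CM_r\mathbf 1\{\text{round }r\text{ is bad}\}\big]$ has mean at most $C$.

*Step 2: the audit.* In Steps 2 and 3 we assume that $\Sigma\succeq\eta I$, and we aim to write $J$ vectors with law $\mathsf W$. *Cautious vectors* are the increments of a fresh cautious converter over intervals of length $h$, divided by $h$.

Put $k_j=\lceil\psi_L(jb)\rceil+1$ and $\rho_0=4\sqrt{dJ}$. Stage $j$ is *clean* if the first $k_j$ observations of the main stream satisfy
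$$\|\hat\Sigma_{k_j}\|\le\kappa\qquad\text{and}\qquad h\sum_{i\le j}|G_i-\bar X_{k_j}|^2\le\rho_0^2.$$

> **The audited procedure.**
>
> i) *Gate.* Read $b$ fresh observations. The gate is passed if their sample covariance has norm at most $1+\eta$. If it is failed, write $J$ cautious vectors and stop.
>
> ii) For $j=1,\dots,J$, extend the main stream to $k_j$ observations, and write $G_j$, as long as the stages are clean.
>
> iii) *Inspection.* At the first stage $j$ that is not clean, read $K$ fresh observations. The inspection is passed if their sample covariance has norm at most $1+3\eta$. If it is passed, continue with $G_j,\dots,G_J$. Otherwise finish with cautious vectors.

For the analysis, draw all of this data in advance, and treat the cautious vectors as exact, at an error of $e^{-2L}$. Let $H$ be the number of initial clean stages. Let $\mathcal A$ be the event that the gate is passed and the inspection is failed. It is independent of the main stream and of the $\xi_j$. Applying (9) separately to the cases $\|\Sigma\|\le1+2\eta$ and $\|\Sigma\|>1+2\eta$ gives $\mathbb P(\mathcal A)\le\gamma$.

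If the gate is failed, the output has law $\mathsf W$. If both tests are passed, the output is $(G_1,\dots,G_J)$. This has law $\mathsf W$ unless $\|\Sigma\|>1+4\eta$, in which case the inspection is passed with probability at most $e^{-3L}$. On $\mathcal A$, the output is $G_1,\dots,G_H$ followed by exact vectors.

Let $F_j$ be the density of $(G_1,\dots,G_j)$ on the event $\mathcal A\cap\{H=j\}$. Let $\phi_j$ be the density of the first $j$ vectors under $\mathsf W$. Up to error $2e^{-2L}$, the output has density
$$1+\sum_{j=1}^J\Big(\frac{F_j}{\phi_j}-\int F_j\Big)\tag{12}$$
with respect to $\mathsf W$.

For $y=(y_1,\dots,y_j)$, put $\rho=(h\sum_{i\le j}|y_i-\mu|^2)^{1/2}$, so that $\phi_j(y)=(h/2\pi)^{dj/2}e^{-\rho^2/2}$. Put $z=\min\{(\rho-\rho_0)^+,\sqrt{2L}\}$. Suppose that $(G_1,\dots,G_j)=y$ and stage $j$ is clean. The triangle inequality gives $\sqrt{jh}\,|\bar X_{k_j}-\mu|\ge z$. Since $b=\kappa h$, it follows that
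$$jb\,|\bar X_{k_j}-\mu|^2\ge z^2\|\hat\Sigma_{k_j}\|.$$
For fixed $y$ this is an event of the main stream alone. By Proposition 1 with $m=jb$, its probability is at most $L^Ce^{-z^2/2}$.

Given the main stream, $(G_1,\dots,G_j)$ has density at most $(b/2\pi\eta)^{dj/2}$. Therefore
$$F_j(y)/\phi_j(y)\le\gamma\,(\kappa/\eta)^{dJ/2}L^C\,e^{(\rho^2-z^2)/2}.$$
Let $\rho_1=\sqrt{2L}+\rho_0$. For $\rho\le\rho_1+1$ we have $(\rho^2-z^2)/2\le\rho(\rho_0+1)\le CL^{5/8}$. For $\rho>\rho_1$, the event above holds with $z=\sqrt{2L}$. We conclude that, for every positive definite $\Sigma$,
$$F_j\le\gamma\,e^{L^{2/3}}\phi_j\ \text{ on }\{\rho\le\rho_1+1\},\qquad\int_{\rho>\rho_1}F_j\le\gamma L^Ce^{-L}.\tag{13}$$

*Step 3: the correction.* The Appendix gives coordinates $\lambda$ for $\Sigma$ that can be observed with additive noise of known law. Proposition 9 there deduces from (13) that there are functions $\tilde F_j(y;\mu,\lambda)$ with three properties:

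- they vanish for $\rho>2\sqrt L$;
- they, and their derivatives in $(\mu,\lambda)$ up to order six, are bounded in absolute value by $e^{-L^{3/4}}\phi_j$;
- $\sum_j\int|F_j-\tilde F_j|\le e^{-L}/4$.

Put $g=\sum_j(\tilde F_j/\phi_j-\int\tilde F_j)$, so that $\int g\,d\mathsf W=0$. By (12), the audited procedure is within $2e^{-2L}+e^{-L}/4$ of the law $(1+g)\mathsf W$.

On $\{\rho\le2\sqrt L\}$, the derivatives of $1/\phi_j$ up to order six are at most $L^C/\phi_j$. So $g$ and its derivatives up to order six are bounded by $L^Ce^{-L^{3/4}}$. With $p=L^{-2}$, the function
$$f(y;\mu,\lambda)=\frac12\Big(1-\frac{1-p}{p}\,g(y;\mu,\lambda)\Big)$$
thus lies in $[1/4,3/4]$, and its derivatives up to order six are bounded by $1$. By Proposition 7, for any given $y$ we can toss a coin with probability exactly $f(y;\mu,\lambda)$. This uses a number of noisy readings of $(\mu,\lambda)$ whose mean is at most $C$.

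With probability $1-p$, run the audited procedure. With probability $p$, start a cautious converter instead. Propose $J$ cautious vectors $y$, accept them with probability $f(y;\mu,\lambda)$, and repeat until acceptance. Readings of $\mu$ are unit increments of the same cautious path, with disjoint time intervals used throughout.

Up to error $e^{-2L}$, the accepted proposal has law $2f\,\mathsf W$. Since
$$(1-p)(1+g)+2pf=1,$$
the combined procedure has error at most $3e^{-2L}+e^{-L}/4\le e^{-L}/2$.

We now count its observations. Each proposal is accepted with probability at least $1/8$, whatever the readings are, so the correction uses a stretch of path of expected length at most $CM$. Call the inspection, the cautious vectors and the correction *exceptional*. By (11), once exceptional work begins, its total cost has conditional mean at most $CM(1+\|\Sigma\|)$.

Let $D_1$ be this cost plus $(Z-b)^+$. The number of observations read by the time the $j$-th vector is written is at most
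$$\psi_L(jb)+3b+D_1,\tag{14}$$
and $\mathbb ED_1\le CM(1+\|\Sigma\|)$ in all cases.

Suppose that $\|\Sigma\|\le1$. Then $h\sum_{i\le j}|G_i-\mu|^2$ is $\chi^2_{dj}$, and $jh|\bar X_{k_j}-\mu|^2$ is stochastically at most $\chi^2_d$. By Gaussian concentration, each exceeds $(\rho_0/2)^2$ with probability at most $e^{-J/2}$. Exceptional work therefore has probability at most
$$p+(J+1)\gamma+2Je^{-J/2}\le2L^{-2}.$$
Hence $\mathbb ED_1\le C$ in this case.

*Step 4: assembly.* Let $\Sigma$ be arbitrary. Read $b$ observations and set $v=(1+2\eta)\|\hat\Sigma_b\|$. Run Steps 2 and 3 at scale $v$, adding independent $N(0,\eta I)$ noise to each scaled observation. These inputs have covariance $\Sigma'=\Sigma/v+\eta I\succeq\eta I$, as required. This writes $Y$ up to time $t_1=Jh/v$. From then on, use a fresh cautious converter on unmodified observations. Given $v$, the total error is at most $e^{-L}/2+e^{-2L}\le e^{-L}$.

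Suppose first that $\hat\Sigma_b$ is accurate. Then $\|\Sigma'\|\le1$ and $\kappa v\le(1+10\eta)\|\Sigma\|$. Write $m=\|\Sigma\|t$.

For $t\le t_1$ we have $m\le M$, and the converter needs $j=\lceil vt/h\rceil$ vectors. Here
$$jb\le m+10\eta m+b\le m+C(m+L)^{1-\beta}.$$
Since $\psi_L$ has slope at least $1$ and $b\le2L^{1-\beta}$, the bound (14) gives (5).

For $t>t_1$ we have $m\ge M/2$. The first stretch costs at most
$$M+L+4b+D_1\le\|\Sigma\|t_1+C\eta M+D_1.$$
Adding (11) for the second stretch gives $\tau(t)\le m+Cm^{1-\beta}+D_0+D_1$, which again implies (5).

If $\hat\Sigma_b$ is not accurate, (11) and (14) still give
$$\tau(t)\le m+Cm^{1-\beta}+D_0+(CM+D_1).$$
The ratio $\|\Sigma\|/v$ is stochastically at most $b/\chi^2_{b-1}$, so it has a bounded second moment. By the Cauchy–Schwarz inequality, the bracket contributes at most $CM\sqrt\gamma\le C$ to $\mathbb ED$. $\blacksquare$

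**Remark 2** (Room for improvement). The exponent $\beta$ and the constant $C_0$ were chosen to keep the proof short, and they are far from practical. For $m$ much larger than $L^{1/(1-\beta)}$, the remainder in $\Psi_L$ exceeds $L$. In that range we prove only that the extra cost is $O(m^{1-\beta})$, and we do not know its true order.

## 3. A Comparison of the Converted Policies and $\pi_{\rm CHK}$

Conversion loses nothing to first order in the classical problem. Take $d=1$ and $S_i=s_i^2$. Let $\pi^{(n)}$ use the index $\bar X^i_k+s_i\sqrt{2\ln n/k}$, with $n$ the horizon. For $0<\epsilon<\Delta_i/2$,
$$T^i_\pi\le1+\frac{2s_i^2\ln n}{(\Delta_i-2\epsilon)^2}+\#\{k:\bar X^i_k>\mu_i+\epsilon\}+n\mathbf 1_B,$$
where $B$ is the event that the index of a fixed best population $*$ ever falls below $\mu_*-\epsilon$. In the ideal experiment, summing normal tail bounds over $k$ shows that the last two terms have conditional mean at most $2(s_i^2+s_*^2)/\epsilon^2$.

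Moreover, $w_is_i^2=\max\{s_i^2,\sigma_i^2\}$ and $\mathbb E(s_i^2-\sigma_i^2)^+=O(\nu^{-1/2})$. So for every $a>2\sigma_i^2/\Delta_i^2$,
$$\bar{\mathbb E}(V_i^{(n)}-a\ln n)^+=O\big((\ln n)^{3/4}\big).$$
Theorem 6 now yields a horizon-free policy attaining the second value in (2), as $\pi_{\rm CHK}$ does.

Since $2\sigma_i^2/\Delta_i^2$ takes every positive value, the Burnetas–Katehakis lower bound shows that the function $2/\ln(1+2/a)$ in Theorem 6 cannot be lowered anywhere. Its excess over $a$ tends to $1$ as $a\to\infty$. Thus the price of $\ln n$ samples per population is sharp.

For this problem $\pi_{\rm CHK}$ is much simpler and has a smaller remainder bound. The advantage of conversion is that it preserves whatever else the original policy achieves. It applies when the means of finitely many populations satisfy linear, Lipschitz or unimodal constraints, with each population having its own unknown covariance. When the optimal risk grows faster than $\ln n$ and $\Phi(\sum_i\Delta_i)$ is bounded, Theorem 5 shows that unknown variances leave its leading constant unchanged. This covers minimax regret of order $\sqrt n$ over bounded means, and Bayes regret of order $\ln^2n$ (Lai, 1987). The converter is optimal as a device serving all procedures. A particular problem may admit a cheaper solution of its own.

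The same function also compares the complexities of best population identification. Let $T_{\rm k}$ and $T_{\rm u}$ be the characteristic times with known and unknown variances. Jourdan, Degenne and Kaufmann (2023) conjectured that $T_{\rm u}/T_{\rm k}$ is large only when both times are small. For fixed $N$, this follows from (4) alone.

Indeed, $T_{\rm k}$ is the least $\sum_im_i$ such that $\sum_im_ix_i^2/2\ge1$ for every alternative mean vector $\mu'$, where $x_i=(\mu_i-\mu_i')/\sigma_i$. The time $T_{\rm u}$ is the same quantity with $\ln(1+x_i^2)$ in place of $x_i^2$. By (4), if $(m_i)$ is feasible for the first problem, then $(\psi_1(m_i))$ is feasible for the second. Hence
$$T_{\rm u}\le N\psi_1(T_{\rm k}/N)\le T_{\rm k}+N.$$
If $\theta=T_{\rm u}/T_{\rm k}>1$, then $T_{\rm k}\le N/(\theta-1)$ and $T_{\rm u}\le2N/\ln(2\theta-1)$.

## References

- D. Baudry, K. Suzuki and J. Honda (2023). A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058.
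- A. Beskos and G. O. Roberts (2005). Exact simulation of diffusions. *Ann. Appl. Probab.* 15.
- A. N. Burnetas and M. N. Katehakis (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.* 17.
- A. V. Carter (2007). Asymptotic approximation of nonparametric regression experiments with unknown variances. *Ann. Statist.* 35.
- H. P. Chan (2020). The multi-armed bandit problem: an efficient nonparametric solution. *Ann. Statist.* 48.
- W. Cowan, J. Honda and M. N. Katehakis (2015). Normal bandits of unknown means and variances. arXiv:1504.05823.
- E. J. Dudewicz and T. A. Bishop (1979). The heteroscedastic method. In *Optimizing Methods in Statistics*. Academic Press.
- T. L. Graves and T. L. Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35.
- O. H. Hansen and E. N. Torgersen (1974). Comparison of linear normal experiments. *Ann. Statist.* 2.
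- J. L. Hodges and E. L. Lehmann (1970). Deficiency. *Ann. Math. Statist.* 41.
- J. Honda and A. Takemura (2014). Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*.
- M. Jourdan, R. Degenne and E. Kaufmann (2023). Dealing with unknown variances in best-arm identification. *ALT*.
- M. N. Katehakis and H. Robbins (1995). Sequential choice from several populations. *Proc. Natl. Acad. Sci.* 92.
- E. Kaufmann, O. Cappé and A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* 17.
- M. S. Keane and G. L. O'Brien (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.
- T. L. Lai (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15.
- T. L. Lai and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- L. Le Cam (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.
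- M. Lou, G. Bresler and A. Pananjady (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
- Ş. Nacu and Y. Peres (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.
- E. Paulson (1964). A sequential procedure for selecting the population with the largest mean from $k$ normal populations. *Ann. Math. Statist.* 35.
- A. Ramdas (2026). Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875.
- C.-H. Rhee and P. W. Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- C. Stein (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.* 16.
- A. R. Swensen (1980). Deficiencies between linear normal experiments. *Ann. Statist.* 8.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

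## Appendix A. Additional Proofs

**Proof of Proposition 1.** Take a $(1/k)$-net of the unit sphere with at most $(3k)^d$ points, and put $x=(1-1/k)z/\sqrt m$. On the event in question, some $u$ in the net satisfies
$$u^\top(\bar X_k-\mu)\ge x\,(u^\top\hat\Sigma_ku)^{1/2}.$$
For fixed $u$, this has probability $\mathbb P(\zeta\ge x\sqrt U)$, where $\zeta\sim N(0,1)$ and $U\sim\chi^2_{k-1}$ are independent. That probability is at most
$$\mathbb Ee^{-x^2U/2}=(1+x^2)^{-(k-1)/2}\le e\,(1+z^2/m)^{-(k-1)/2}.$$
By (4), the last expression is at most $e\cdot e^{-z^2/2}$. $\blacksquare$

The next proposition is a Bernoulli factory in the sense of Keane and O'Brien (1994). Its proof uses a randomized telescoping series, in the spirit of Nacu and Peres (2005) and Rhee and Glynn (2015). Write $|f|_s$ for the largest supremum norm of a partial derivative of $f$ of order $s$.

**Proposition 7.** *Let $\vartheta\in\mathbb R^q$ be unknown. Suppose that independent readings $\vartheta+\zeta$ are available, where $\zeta$ has a known law with $\mathbb E\zeta=0$ and $\mathbb E|\zeta|^2\le5q$. Let $\alpha>0$ and $B\ge1$. Let $f:\mathbb R^q\to[\alpha,1-\alpha]$ be smooth, with $|f|_s\le B^{s/2}$ for $1\le s\le6$.*

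*Then one can toss a coin with probability of heads exactly $f(\vartheta)$. The number of readings is drawn in advance and has root mean square at most $C_qB/\alpha$. Whatever values the readings take, heads has probability at least $\alpha/2$.*

**Proof.** Let $n_r=16^r\lceil20q^2B/\alpha\rceil$. Define $P_rg(x)=\mathbb Eg(x+\bar\zeta)$, where $\bar\zeta$ is the average of $n_r$ copies of $\zeta$, and let $Q_r=I-P_r$. These operators commute with differentiation. Taylor's formula gives
$$|Q_rg|_s\le2|g|_s,\qquad|Q_rg|_s\le\frac{5q^2}{2n_r}|g|_{s+2}\le\frac{\alpha\,16^{-r}}{8B}|g|_{s+2}.$$

Put $g_0=f$, $g_{r+1}=Q_r^3g_r$ and $u_r=(I+Q_r+Q_r^2)g_r$. Then $|g_r|_6\le8^rB^3$, and so $|g_r|_0\le\alpha^32^{-9r}$ for $r\ge1$. Since $P_ru_r=g_r-g_{r+1}$, we have $f=\sum_{r\ge0}P_ru_r$. Moreover,
$$|u_0-f|_0\le3\alpha/8,\qquad|u_r|_0\le c_r:=7\alpha^32^{-9r}\ \ (r\ge1),\qquad c_*:=\sum_{r\ge1}c_r\le\alpha/8.$$

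Choose level $r\ge1$ with probability $2c_r$, and level $0$ otherwise. Average $n_r$ readings to obtain $x$. Declare heads with probability $\frac12+u_r(x)/(2c_r)$ if $r\ge1$, and with probability $(u_0(x)-c_*)/(1-2c_*)$ if $r=0$. These numbers lie in $[0,1]$.

The total probability of heads is $\sum_rP_ru_r(\vartheta)=f(\vartheta)$. Level $0$ alone contributes $u_0(x)-c_*\ge\alpha/2$. The second moment of the number of readings is at most $n_0^2(1+14\alpha^3)\le3n_0^2$. $\blacksquare$

To obtain readings of a covariance, we use the coordinates
$$\lambda_{kl}=\ln\big[(e_k+e_l)^\top\Sigma(e_k+e_l)\big],\qquad1\le k\le l\le d.$$
For two fresh observations $X,X'$, the variable
$$\ln\big[((e_k+e_l)^\top(X-X'))^2/2\big]-\mathbb E\ln\chi_1^2$$
equals $\lambda_{kl}$ plus centered noise of known law, with variance $\pi^2/2<5$.

The matrix $\Sigma$ is a linear function of the numbers $e^{\lambda_{kl}}$. This defines a symmetric matrix $\Sigma(\lambda)$ for every $\lambda\in\mathbb R^{d(d+1)/2}$. Since $e^{\lambda_{kl}}\le4\|\Sigma(\lambda)\|$, every derivative of $\Sigma(\lambda)$ has norm at most $C\|\Sigma(\lambda)\|$.

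In the remaining propositions, the notation is that of the proof of Theorem 2, and $L$ is large.

**Proposition 8.** *There is a matrix function $\Gamma$ with $\eta I\preceq\Gamma(\Sigma)\preceq3I$, equal to $\kappa I-\Sigma$ when $\|\Sigma\|\le1+4\eta$, whose $\lambda$-derivatives of order $s\le6$ are at most $C\eta^{-s}$. Without knowing $(\mu,\Sigma)$, one can draw $J$ independent $N(0,\Gamma(\Sigma))$ vectors exactly, using $Z$ observations, where $\mathbb E(Z-b)^+\le C\eta$.*

**Proof.** Mollifying an indicator gives a smooth function $\chi$ from symmetric matrices to $[0,1]$ that equals $1$ for $\|\Sigma\|\le1+4\eta$ and $0$ for $\|\Sigma\|\ge1+5\eta$. Its derivatives of order $s$ are at most $C\eta^{-s}$. Then $\Gamma=\kappa I-\chi(\Sigma)\Sigma$ has the stated properties.

Propose $\xi\sim N(0,4I)$. Put $u=\xi/|\xi|$ and
$$f(\lambda)=\tfrac\eta2\,u^\top\big(\Gamma^{-1}-\tfrac14I\big)u\in[\eta/24,\ 1/2].$$
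A derivative of $\Gamma^{-1}$ of order $s$ is a sum of products, each containing at most $s+1$ factors $\Gamma^{-1}$ and derivatives of $\Gamma$ of total order $s$. Hence $|f|_s\le C\eta^{-2s}$. Proposition 7 supplies $f$-coins at root mean square cost at most $C\eta^{-5}$.

Toss a Poisson number of these coins, with mean $|\xi|^2/\eta$, and accept $\xi$ if none shows heads. This Poisson device is standard in exact simulation (cf. Beskos and Roberts, 2005). Given $\xi$, acceptance has probability $\exp(-\frac12\xi^\top(\Gamma^{-1}-\frac14I)\xi)$. So an accepted proposal is exactly $N(0,\Gamma)$.

Each trial has root mean square cost at most $C\eta^{-6}$, and succeeds with probability $\det(\Gamma/4)^{1/2}\ge(\eta/4)^{d/2}$. Whether a trial takes place is independent of its own cost. By Minkowski's inequality, one vector therefore has root mean square cost at most $C\eta^{-6-d/2}$.

For $J$ independent vectors, we get $\mathbb EZ\le C\eta^{-11-d/2}\le b/2$ and $\operatorname{Var}Z\le C\eta^{-17-d}$. Since $b\ge\eta^{-18-d}$,
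$$\mathbb E(Z-b)^+\le\frac{\operatorname{Var}Z}{2b}\le C\eta.\qquad\blacksquare$$

**Proposition 9.** *There are functions $\tilde F_j(y;\mu,\lambda)$, smooth in $(\mu,\lambda)$ and zero for $\rho>2\sqrt L$, whose derivatives in $(\mu,\lambda)$ of orders $0,\dots,6$ are bounded in absolute value by $e^{-L^{3/4}}\phi_j$. Whenever $\Sigma\succeq\eta I$, they satisfy $\sum_j\int|F_j-\tilde F_j|\le e^{-L}/4$.*

**Proof.** Choose two smooth cutoffs with values in $[0,1]$. The first, $\chi_1(\rho^2)$, equals $1$ for $\rho^2\le\rho_1^2$ and $0$ for $\rho^2\ge\rho_1^2+1$. The second, $\chi_2(\Sigma)$, equals $1$ when $\eta I\preceq\Sigma\preceq e^{7/\eta}I$, and vanishes unless $\frac\eta2I\preceq\Sigma\preceq2e^{7/\eta}I$. Both can be chosen with derivatives in $(\mu,\lambda)$, up to order six, bounded by $e^{C/\eta}$. Put $\tilde F_j=\chi_1\chi_2F_j$, extended by zero. Note that $\rho_1+1\le2\sqrt L$.

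If $\eta I\preceq\Sigma\preceq e^{7/\eta}I$, then by (13) the mass removed is at most $J\gamma L^Ce^{-L}\le e^{-L}/4$. If $\|\Sigma\|>e^{7/\eta}$, the mass removed is at most the probability of passing the gate. By the Chernoff bound, this is at most
$$\mathbb P\big(\chi^2_{b-1}\le2be^{-7/\eta}\big)\le\big(4e^{1-7/\eta}\big)^{(b-1)/2}\le e^{-2L}.$$

It remains to bound the derivatives. We can write $F_j(y)$ as an integral over the gate observations, the inspection observations, the first $k_J$ observations of the main stream, and the vectors $G_{j+1},\dots,G_J$. The region of integration does not depend on $(\mu,\lambda)$. The integrand is a product of at most $L^2$ normal densities: one $N(\mu,\Sigma)$ density for each observation, and one $N(0,\Gamma/b)$ density for each difference $G_i-\bar X^{(i)}$. Write this product as $\Lambda e^{-Q/2}$, where $Q$ is the sum of the quadratic forms.

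On the support of $\chi_2$, the matrices $\Sigma$ and $\Gamma/b$, their inverses, and their derivatives up to order six all have norm at most $e^{C/\eta}$. Each derivative of $\ln(\Lambda e^{-Q/2})$ of order $1$ to $6$ is therefore at most $e^{C/\eta}(1+Q)$. So each derivative of the integrand, up to order six, is at most
$$e^{C/\eta}(1+Q)^6\Lambda e^{-Q/2}.$$

The region $Q\le L^3$ contributes at most $e^{C/\eta}F_j$. On the region $Q>L^3$ we have $(1+Q)^6e^{-Q/4}\le e^{-L^3/5}$, while
$$\int\Lambda e^{-Q/4}\le2^{dL^2/2}(b/\eta)^{dJ/2}.$$
Every derivative of $F_j$ up to order six is thus bounded by $e^{C/\eta}(F_j+e^{-L^2})$.

On the support of $\chi_1$ we have $\phi_j\ge e^{-2L}$ and, by (13), $F_j\le e^{-L^{4/5}+L^{2/3}}\phi_j$. Since $1/\eta\le L^{1/20}$, the product rule gives the claimed bound. $\blacksquare$
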